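# A sharp anisotropy threshold for likelihood-ratio calibration under semidefinite rank constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the likelihood-ratio test that a positive-semidefinite $q\times q$ matrix has rank at most $r$. Concordet (2026) proved that the top-stratum critical value controls all local null rank transitions when the information is isotropic or the corank $p=q-r$ is one. We determine how much anisotropy can be allowed before the critical value must grow with $r$.

Suppose that the efficient information has condition number at most $\kappa$, and put $\eta=\frac12(\kappa-1)\sqrt{(p-1)\kappa}$. For fixed $p\ge2$, fixed level $\alpha<1/2$ and bounded $\kappa$, the worst-case limiting critical value has exact order $1+(\eta-1)_+^3\,r$. It is therefore bounded in $r$ if and only if $(p-1)\kappa(\kappa-1)^2\le4$. In that range its ratio to the isotropic critical value tends to one, uniformly in $r$, as $\kappa\to1$ or $p\to\infty$.

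The fixed-stratum critical values, in contrast, are bounded in $r$ for every $p$ and $\kappa$. Above the threshold we construct Gaussian models in which the test that uses the largest of all pointwise critical values has size tending to one as $r\to\infty$. This gives a negative answer to Concordet's question on the stratified envelope.

## 1. Introduction

The limit of a likelihood-ratio statistic at a fixed null point is determined by the tangent cones of the two hypotheses (Chernoff, 1954; Drton, 2009). When the null set has singularities, these pointwise limits need not determine the size of the test. Sequences that approach a singularity at rate $n^{-1/2}$ produce further laws, and a uniformly valid critical value must control them too (Andrews and Guggenberger, 2010; Mitchell, Allman and Rhodes, 2018).

We examine this issue for the hypotheses

$$H_0:\ \Sigma\succeq0,\ \operatorname{rank}(\Sigma)\le r,\qquad H_1:\ \Sigma\succeq0, \tag{1.1}$$

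on a symmetric $q\times q$ matrix, and write $p=q-r$. For unrestricted rectangular matrices, Chen and Fang (2019) showed that calibration at rank exactly $r$ can fail at points of lower rank. Concordet (2026) showed that the semidefinite problem can behave better. That paper reduces all fixed ranks and all local rank transitions to one Gaussian experiment. It proves that the rank-$r$ law dominates under isotropy, and under any covariance when $p=1$.

For anisotropic problems with $p\ge2$, Section 3.8 of that paper leaves open whether the transition laws are controlled by their endpoints, or even by the envelope of all fixed-stratum critical values. For orthant constraints, Bertinelli Salucci (2026) bounds the effect of anisotropy on chi-bar-square weights. The null sets here are curved and nonconvex, and their curvature drives our results.

Our tools are largely classical. The matrix arguments use the Hoffman–Wielandt inequality and the extremal case of Wielandt's inequality on the distortion of angles (Horn and Johnson, 2013). The second-order eigenvalue bias behind our example is familiar from Lawley (1956). We locate extreme eigenvalues by the formula of Lehner (1999). Bandeira, Cipolloni, Schröder and van Handel (2024) justify that formula for general Gaussian matrices, with an error that grows with the dimension. We need a dimension-free error in a special case and prove it directly.

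Our first result identifies the threshold and the growth beyond it. Let $\kappa$ bound the condition number of the information, and define

$$\eta=\tfrac12(\kappa-1)\sqrt{(p-1)\kappa}. \tag{1.2}$$

Concordet's two cases are exactly those with $\eta=0$. For fixed $p\ge2$ and $\alpha<1/2$, and bounded $\kappa$, Theorem 4.2 shows that the worst-case critical value has order

$$1+(\eta-1)_+^3\,r.$$

The threshold $\kappa_p$ is thus the root greater than one of $(p-1)\kappa(\kappa-1)^2=4$. For example, $\kappa_2\approx2.315$, $\kappa_3=2$ and $\kappa_5\approx1.755$, while $\kappa_p-1\sim2/\sqrt p$ for large $p$.

Our second result is an approximate form of isotropic dominance on the whole range $\kappa\le\kappa_p$, with an error that does not depend on $r$ (Theorem 3.4). We do not prove exact top-stratum dominance in this range.

Our third result answers the envelope question. For every $p\ge2$ and $\kappa>\kappa_p$, there are Gaussian models in which the envelope test rejects along a null transition with probability $1-O(1/r)$ (Theorem 5.1). This test is asymptotically valid at every fixed null point. The failure is therefore different from the one found by Chen and Fang, and it needs no nearly singular information.

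Section 2 fixes notation. Section 3 gives the basic upper bounds, and Section 4 gives the construction and the exact rate. Section 5 treats two Gaussian models, and Section 6 discusses what remains open. Three technical lemmas are proved in the supplement after the references.

## 2. Framework and notation

### 2.1. Matrix spaces and Gaussian matrices

Let $\mathbb S^k$ be the space of real symmetric $k\times k$ matrices, with the Frobenius inner product and norm $\|\cdot\|_F$. Eigenvalues are ordered decreasingly. We write $A=A_+-A_-$ and $x=x^+-x^-$ for positive and negative parts, and $(\cdot)_+$ for the positive part of a longer expression. For a positive-definite operator $\mathcal J$, put $\|A\|_{\mathcal J}^2=\langle A,\mathcal JA\rangle$. The trace of an operator on $\mathbb S^k$ is denoted by $\operatorname{Tr}$.

Throughout, $p\ge2$, $m\ge0$, $k=m+p$ and $\alpha\in(0,1/2)$. We set

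$$\mathcal K_m^k=\{B\succeq0:\operatorname{rank}B\le m\},\qquad 
\mathfrak P_k(\kappa)=\{\mathcal S=\mathcal S^*:\mathrm{Id}\preceq\mathcal S\preceq\kappa\,\mathrm{Id}\}.$$

A standard Gaussian matrix $G_k\in\mathbb S^k$ has covariance operator $\mathrm{Id}$, so its off-diagonal entries have variance $1/2$. Let $Y\sim\mathcal N(0,\mathcal S)$ with $\mathcal S\preceq a\,\mathrm{Id}$. Jensen's inequality and the Gaussian Poincaré inequality give

$$\mathbb Ef(Y)\le\mathbb Ef(\sqrt a\,G_k)\ \text{ for convex }f,\qquad 
\operatorname{Var}f(Y)\le a\ \text{ for 1-Lipschitz }f. \tag{2.1}$$

We also use

$$\mathbb E\lambda_1(G_k)\le\sqrt{2k},\qquad \mathbb E\|G_k\|_{\rm op}\le3\sqrt k. \tag{2.2}$$

The first bound is in Davidson and Szarek (2001). The second follows from it and (2.1).

### 2.2. The reduced experiment

For a positive-definite operator $\mathcal S$ on $\mathbb S^k$, define

$$\Delta_{\mathcal S}(X)=\min_{B\in\mathcal K_m^k}\|X-B\|_{\mathcal S^{-1}}^2-\min_{B\succeq0}\|X-B\|_{\mathcal S^{-1}}^2 .$$

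We use the following reduction (Concordet, 2026, Theorem 3.3 and Corollary 3.5). Assume uniform local asymptotic normality, convergence of the rescaled hypotheses to their tangent cones, and $\sqrt n$-consistency of the constrained maximisers. Let $\Sigma_0$ have rank $s\le r$, and put $k=q-s$ and $m=r-s$. Let $U$ be an orthonormal basis matrix of $\ker\Sigma_0$, and let $\mathcal A(H)=U^\top HU$. Along a null path $\Sigma_0+n^{-1/2}H+o(n^{-1/2})$, the likelihood-ratio statistic satisfies

$$\Lambda_n\Rightarrow\Delta_{\mathcal S}(X),\qquad X\sim\mathcal N(C,\mathcal S),\qquad 
\mathcal S=\mathcal A\mathcal I_{\rm eff}^{-1}\mathcal A^*,\qquad C=\mathcal A(H). \tag{2.3}$$

Here $\mathcal I_{\rm eff}$ is the efficient information for $\Sigma$. The drift $C$ ranges over all of $\mathcal K_m^k$, and $C=0$ gives the fixed-stratum law.

Since $\mathcal A^*$ is an isometry, the condition number of $\mathcal S$ is at most that of $\mathcal I_{\rm eff}$. Replacing $(\mathcal S,C)$ by $(a\mathcal S,\sqrt a\,C)$ does not change the limit law. We may therefore take $\mathcal S\in\mathfrak P_k(\kappa)$. Define

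$$q_\alpha(\mathcal S,C)=\inf\{c:\Pr(\Delta_{\mathcal S}(X)\le c)\ge1-\alpha\},$$

$$c^{\rm tr}_\alpha(m,p,\kappa)=\sup\{q_\alpha(\mathcal S,C):\mathcal S\in\mathfrak P_k(\kappa),\ C\in\mathcal K_m^k\}.$$

The worst-case critical value for (1.1) is $\max_{m\le r}c^{\rm tr}_\alpha(m,p,\kappa)$. Every pair $(\mathcal S,C)$ occurs in a location model of the type used in Section 5.1.

In the isotropic case, $\Delta_{\rm Id}(X)=\sum_{j>m}\{\lambda_j(X)^+\}^2$. Let $c^{\rm iso}_\alpha(p)>0$ be the upper-$\alpha$ quantile of the isotropic top-stratum variable $\|(G_p)_+\|_F^2$. As $t\to\infty$, the $p$ smallest eigenvalues of $\operatorname{diag}(tI_m,0)+G_k$ converge to those of its lower block. Hence

$$c^{\rm tr}_\alpha(m,p,\kappa)\ge c^{\rm iso}_\alpha(p). \tag{2.4}$$

### 2.3. The projection and its dual matrix

Let $B=B(X)$ be the projection of $X$ onto the semidefinite cone in the norm $\|\cdot\|_{\mathcal S^{-1}}$. It is characterised by the existence of $D$ with

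$$X=B-\mathcal SD,\qquad B\succeq0,\qquad D\succeq0,\qquad BD=0. \tag{2.5}$$

**Lemma 2.1.** *For $\mathcal S\in\mathfrak P_k(\kappa)$, the map $X\mapsto B(X)$ is $\sqrt\kappa$-Lipschitz in the Frobenius norm, and*

$$\kappa^{-1}\sum_{j>m}\lambda_j(B)^2\le\Delta_{\mathcal S}(X)\le\sum_{j>m}\lambda_j(B)^2 .$$

*In particular, $\Delta_{\mathcal S}(X)>0$ implies $\operatorname{rank}D\le p-1$.*

*Proof.* The projection is nonexpansive in its own norm, and $\kappa^{-1}\|\cdot\|_F^2\le\|\cdot\|_{\mathcal S^{-1}}^2\le\|\cdot\|_F^2$. This gives the Lipschitz bound. For $B'\succeq0$, (2.5) yields

$$\|X-B'\|_{\mathcal S^{-1}}^2-\|X-B\|_{\mathcal S^{-1}}^2=\|B'-B\|_{\mathcal S^{-1}}^2+2\langle B',D\rangle .$$

The last term is nonnegative, so the Eckart–Young theorem gives the lower bound. The term vanishes when $B'$ is the rank-$m$ spectral truncation of $B$, which gives the upper bound. Finally, a positive statistic forces $\operatorname{rank}B\ge m+1$, and $BD=0$. ∎

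## 3. Stratified limits under bounded anisotropy

Write $N=-X$. Let $\nu_1\ge\dots\ge\nu_k$ be the eigenvalues of $N$, with orthonormal eigenvectors $v_1,\dots,v_k$. Put

$$\gamma=\frac{\kappa+1}2,\qquad\delta=\frac{\kappa-1}{\kappa+1},\qquad\theta=\frac{\kappa-1}{2\sqrt\kappa}.$$

For $\mathcal S\in\mathfrak P_k(\kappa)$ we have $\|\mathcal S-\gamma\,\mathrm{Id}\|_{\rm op}\le\delta\gamma$. We also have

$$\theta^2=\frac{\delta^2}{1-\delta^2},\qquad 1+\theta^2=\frac{\gamma^2}{\kappa}\le\kappa,\qquad\theta\sqrt{p-1}=\frac\eta\kappa .$$

### 3.1. Spectral bounds

**Proposition 3.1 (Comparison with the isotropic statistic).** *Let $\mathcal S\in\mathfrak P_k(\kappa)$ and $X\in\mathbb S^k$.*

*(a) We have*

$$\sqrt{\Delta_{\mathcal S}(X)}\le\sqrt{\Delta_{\rm Id}(X)}+\Big(\frac\eta\kappa\,\nu_1^+-\nu_p^+\Big)_+ . \tag{3.1}$$

*(b) Suppose that $\Delta_{\mathcal S}(X)>0$. Put $L=(\kappa/\gamma)D$ and $\rho=\|N_+-L\|_F^2-\sum_{j\ge p}(\nu_j^+)^2$. Then $\rho\ge0$ and*

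$$\|N_--B\|_F^2+\rho+\sum_{j\ge p}(\nu_j^+)^2\le\theta^2\sum_{j<p}(\nu_j^+)^2 . \tag{3.2}$$

*Proof.* (a) We may assume $\Delta_{\mathcal S}(X)>0$. The matrix $Z=\gamma D-B$ has $Z_+=\gamma D$ and $Z_-=B$. By (2.5),

$$\|N-Z\|_F=\|(\mathcal S-\gamma\,\mathrm{Id})D\|_F\le\delta\|Z_+\|_F. \tag{3.3}$$

Let $\zeta_1\ge\dots\ge\zeta_k$ be the eigenvalues of $Z$, and let $\ell$ of them be nonnegative. By Lemma 2.1, $\ell\le p-1$ and $\Delta_{\mathcal S}(X)\le\|b\|_2^2$, where $b=(-\zeta_j)_{\ell<j\le p}$. Put $y=(\nu_j)_{\ell<j\le p}$.

For $z\ge0$ and real $x$ we have $\delta^2z^2-(x-z)^2\le\theta^2(x^+)^2$. The Hoffman–Wielandt inequality $\sum_j(\nu_j-\zeta_j)^2\le\|N-Z\|_F^2$ and (3.3) therefore give

$$\|y+b\|_2^2\le\sum_{j\le\ell}\{\delta^2\zeta_j^2-(\nu_j-\zeta_j)^2\}\le\theta^2(p-1)(\nu_1^+)^2=(\eta\nu_1^+/\kappa)^2 .$$

The entries of $b$ are positive, and those of $y^+$ are at least $\nu_p^+$. Thus

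$$\|y^++b\|_2^2\ge(\nu_p^+)^2+2\nu_p^+\|b\|_1+\|b\|_2^2\ge(\nu_p^++\|b\|_2)^2 .$$

Also $\|y^++b\|_2\le\|y+b\|_2+\|y^-\|_2$, and $\|y^-\|_2^2\le\sum_{j\le p}(\nu_j^-)^2=\Delta_{\rm Id}(X)$. Together these bounds prove (3.1).

(b) Since $\operatorname{rank}L\le p-1$, the Eckart–Young theorem gives $\rho\ge0$. Write $N-Z=(N_+-\gamma D)-(N_--B)$. The two brackets have inner product $-\langle N_+,B\rangle-\gamma\langle D,N_-\rangle\le0$. Hence (3.3) implies

$$\|N_--B\|_F^2\le\delta^2\gamma^2\|D\|_F^2-\|N_+-\gamma D\|_F^2
=\theta^2\|N_+\|_F^2-(1+\theta^2)\|N_+-L\|_F^2 .$$

Substituting the definition of $\rho$ and dropping $\theta^2\rho$ gives (3.2). ∎

### 3.2. Fixed strata

By (3.2), the statistic can be positive only if $p-1$ eigenvalues carry a fixed fraction of $\|N_+\|_F^2$. This is unlikely for a large centred matrix.

**Proposition 3.2 (Bounded fixed-stratum critical values).** *For every $p$, $\kappa$ and $\alpha$,*

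$$c^{\rm fix}_\alpha(p,\kappa):=\sup_{m\ge0}\ \sup_{\mathcal S\in\mathfrak P_{m+p}(\kappa)}q_\alpha(\mathcal S,0)<\infty .$$

*Proof.* Let $C=0$ and $f=\|N_+\|_F-\sqrt{\kappa p}\,\nu_1^+$. By (3.2), $\Delta_{\mathcal S}(X)>0$ implies $f\le0$. By symmetry, $\mathbb E\|N_+\|_F^2=\frac12\operatorname{Tr}\mathcal S\ge k^2/4$. Then (2.1) and (2.2) give

$$\mathbb Ef\ge k/2-\sqrt\kappa-3\kappa\sqrt{pk},\qquad\operatorname{Var}f\le4\kappa^2p .$$

If $k\ge256\kappa^2p$, then $\mathbb Ef\ge k/4$. Chebyshev's inequality then gives $\Pr\{\Delta_{\mathcal S}(X)>0\}\le1/(4k)$. So $q_\alpha(\mathcal S,0)=0$ for all large $k$, uniformly in $\mathcal S$. For the finitely many remaining $k$, use $\Delta_{\mathcal S}(X)\le\|X\|_{\mathcal S^{-1}}^2\sim\chi^2_{k(k+1)/2}$. ∎

### 3.3. Rank transitions up to the threshold

To use (3.1) we must compare $\nu_1$ with $\nu_p$, uniformly in the drift. For $C\in\mathcal K_m^k$, define

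$$e=e(C)=\min_{z>0}\Big\{z+\tfrac12\operatorname{tr}(zI+C)^{-1}\Big\}\in(0,\sqrt{2k}\,].$$

The next lemma places $\nu_1,\dots,\nu_p$ in $[e,\kappa e]$, up to an error whose mean is bounded in $m$. It is proved in Section S1.

**Lemma 3.3 (Location of the extreme eigenvalues).** *Let $X\sim\mathcal N(C,\mathcal S)$, with $C\in\mathcal K_m^k$ and $\mathcal S\in\mathfrak P_k(\kappa)$. Then*

$$\omega:=(\nu_1/\kappa-e)_++(e-\nu_p)_+\qquad\text{satisfies}\qquad\mathbb E\omega\le10\sqrt{\kappa p}.$$

For the isotropic term in (3.1) we use the compression argument of Concordet (2026, Theorem 3.10). Let $V$ have $p$ orthonormal columns in $\ker C$. Interlacing gives $\Delta_{\rm Id}(X)\le\|(V^\top XV)_+\|_F^2$. We can write $V^\top XV=\mathcal S_V^{1/2}G_p$ with $\mathcal S_V\in\mathfrak P_p(\kappa)$. Therefore

$$\sqrt{\Delta_{\rm Id}(X)}\le\|(G_p)_+\|_F+(\sqrt\kappa-1)\|G_p\|_F. \tag{3.4}$$

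If $\eta\le1$, the last term of (3.1) is at most $\eta(\nu_1^+/\kappa-\nu_p^+)_+\le\eta\omega$. If $\eta>1$, it is at most $(\eta-1)e+\eta\omega$. In both cases,

$$\sqrt{\Delta_{\mathcal S}(X)}\le\|(G_p)_+\|_F+(\sqrt\kappa-1)\|G_p\|_F+\eta\omega+(\eta-1)_+\,e. \tag{3.5}$$

**Theorem 3.4 (Approximate isotropic dominance).** *Suppose that $\eta\le1$. For every $m$, every $\mathcal S\in\mathfrak P_k(\kappa)$ and every $C\in\mathcal K_m^k$, there is a coupling in which*

$$\sqrt{\Delta_{\mathcal S}(X)}\le\|(G_p)_+\|_F+\eta\,\xi,\qquad\xi\ge0,\qquad\mathbb E\xi\le17\sqrt p .$$

*For fixed $\alpha$ and $p$, the ratio $c^{\rm tr}_\alpha(m,p,\kappa)/c^{\rm iso}_\alpha(p)$ tends to one as $\kappa\to1$, uniformly in $m$. For fixed $\alpha$, it equals $1+O(p^{-1/2})$, uniformly in $m$ and $\kappa\le\kappa_p$.*

*Proof.* We have $\kappa\le\kappa_2<2.32$ and $\sqrt\kappa-1\le(\kappa-1)/2\le\eta/\sqrt{p-1}$. The coupling follows from (3.5) and Lemma 3.3, with $\xi=\omega+\|G_p\|_F/\sqrt{p-1}$.

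For $0<\varepsilon<\alpha$, Markov's inequality and (2.4) give

$$\sqrt{c^{\rm iso}_\alpha(p)}\le\sqrt{c^{\rm tr}_\alpha(m,p,\kappa)}\le\sqrt{c^{\rm iso}_{\alpha-\varepsilon}(p)}+17\eta\sqrt p/\varepsilon .$$

For fixed $p$, let $\kappa\to1$ and then $\varepsilon\to0$, using continuity of the positive chi-bar-square quantiles. For the last assertion, $\|(G_p)_+\|_F$ has second moment $p(p+1)/4$ and variance at most one. Each of its fixed quantiles is thus $p/2+O(1)$, and we take $\varepsilon=\alpha/2$. ∎

## 4. Critical values above the threshold

### 4.1. An explicit transition

Let $\beta=\eta-1>0$. In $\mathbb S^p$, put

$$J=\operatorname{diag}(1,\dots,1,0),\qquad E=I_p-J,\qquad M=\kappa J+E,\qquad
w=\frac{J/\sqrt{p-1}+\sqrt\kappa\,E}{\sqrt{\kappa+1}}.$$

Define $\mathcal TH=H+(\kappa-1)\langle w,H\rangle w$. Since $\|w\|_F=1$, the eigenvalues of $\mathcal T$ are $1$ and $\kappa$. Direct calculation gives $\gamma\mathcal TJ=\kappa J+\eta E$, or

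$$-M=\beta E-\mathcal T(\gamma J). \tag{4.1}$$

By (2.5), the negative-definite matrix $-M$ has the nonzero projection $\beta E$ in the $\mathcal T^{-1}$ norm.

We now arrange for the curvature of the null set to create a large bias in the direction $-M$. Relative to $\mathbb R^m\oplus\mathbb R^p$, set

$$\mathcal S_*\begin{pmatrix}H_{11}&H_{12}\\H_{12}^\top&H_{22}\end{pmatrix}
=\begin{pmatrix}H_{11}&H_{12}M\\MH_{12}^\top&\mathcal TH_{22}\end{pmatrix},\qquad
C_*=\begin{pmatrix}tI_m&0\\0&0\end{pmatrix}. \tag{4.2}$$

The operator $\mathcal S_*$ is self-adjoint, and its only eigenvalues are $1$ and $\kappa$.

**Proposition 4.1 (A transition of linear size).** *Let $\kappa_p<\kappa\le\bar\kappa$. There are positive constants $\varepsilon_0,a,K$, depending only on $p$ and $\bar\kappa$, with the following property. If $m\ge1$, $t=\sqrt{m/(\varepsilon_0\beta)}$ and $X\sim\mathcal N(C_*,\mathcal S_*)$, then*

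$$\Pr\{\Delta_{\mathcal S_*}(X)\ge a\beta^3m\}\ge1-\frac K{\beta^3m}.$$

*Proof.* Put $\varepsilon=\varepsilon_0\beta$ and $h=m/(2t)$. Then $h^2=\varepsilon m/4$ and $h=\varepsilon t/2$. Since $\beta$ is bounded, choosing $\varepsilon_0$ small makes $\varepsilon$ as small as we need. All $O(\cdot)$ terms are in Frobenius norm, with constants depending only on $p$ and $\bar\kappa$.

Write

$$X=\begin{pmatrix}A&\Xi\\\Xi^\top&H\end{pmatrix},\qquad A=tI_m+G_m .$$

The blocks are independent. The rows of $\Xi$ are independent $\mathcal N(0,M/2)$ vectors, and $H\sim\mathcal N(0,\mathcal T)$. The matrices $\Xi^\top\Xi-mM/2$, $\Xi^\top G_m\Xi$ and $H$ have mean squared norms $O(m)$, $O(m^2)$ and $O(1)$, respectively. By (2.1), (2.2) and Chebyshev's inequality, the bounds

$$\|G_m\|_{\rm op}\le4\sqrt m,\quad\|\Xi^\top\Xi-\tfrac m2M\|_F\le\varepsilon m,\quad
\|\Xi^\top G_m\Xi\|_F\le\varepsilon mt,\quad\|H\|_F\le\varepsilon h$$

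hold together with probability $1-O(\varepsilon^{-3}m^{-1})$. We work on this event.

For $\varepsilon\le1/64$ we have $A\succeq(t/2)I_m$ and $\Xi=O(\sqrt m)$. The identity $A^{-1}=t^{-1}I-t^{-2}G_m+t^{-2}G_mA^{-1}G_m$ gives

$$\Xi^\top A^{-1}\Xi=hM+O(\varepsilon h). \tag{4.3}$$

We next construct a matrix close to $X$ whose projection is known exactly. Let $Z\in\mathbb R^{m\times p}$ solve

$$AZ+\gamma\kappa h\,ZJ=\Xi .$$

Each column of $Z$ is obtained by applying $(A+\gamma\kappa hI)^{-1}$ or $A^{-1}$ to a column of $\Xi$. Hence $Z=O(\sqrt\varepsilon)$ and $AZ=\Xi+O(\varepsilon\sqrt m)$. By (4.3),

$$Z^\top AZ=(AZ)^\top A^{-1}(AZ)=hM+O(\varepsilon h).$$

Define

$$R=\begin{pmatrix}I&Z\\0&I\end{pmatrix},\qquad
\widetilde B=R^\top\begin{pmatrix}A&0\\0&\beta hE\end{pmatrix}R,\qquad
\widetilde D=\gamma h\begin{pmatrix}-Z\\I\end{pmatrix}J\begin{pmatrix}-Z\\I\end{pmatrix}^{\!\top}.$$

Both $\widetilde B$ and $\widetilde D$ are positive semidefinite, and $\widetilde B\widetilde D=0$ because $EJ=0$. By (2.5), $\widetilde B$ is the projection of $\widetilde X=\widetilde B-\mathcal S_*\widetilde D$. Using $JM=\kappa J$ and (4.1), we find

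$$\widetilde X=\begin{pmatrix}A-\gamma hZJZ^\top&\Xi\\\Xi^\top&Z^\top AZ-hM\end{pmatrix}=X+O(\varepsilon h).$$

For small $\varepsilon_0$ we have $\|R^{-1}\|_{\rm op}\le2$ and $\beta h\le t/2$. The minimax principle then gives $\lambda_{m+1}(\widetilde B)\ge\beta h/4$. By the Lipschitz bound of Lemma 2.1,

$$\lambda_{m+1}\{B(X)\}\ge\beta h/4-O(\varepsilon_0\beta h)\ge\beta h/8,$$

again for small $\varepsilon_0$. The lower bound in that lemma yields $\Delta_{\mathcal S_*}(X)\ge\varepsilon_0\beta^3m/(256\kappa)$. ∎

### 4.2. The exact order

**Theorem 4.2 (Threshold and cubic law).** *Fix $p\ge2$, $\alpha\in(0,1/2)$ and $\bar\kappa<\infty$. There are positive constants $a$ and $K$, depending only on these quantities, such that*

$$a\{1+(\eta-1)_+^3\,m\}\le c^{\rm tr}_\alpha(m,p,\kappa)\le K\{1+(\eta-1)_+^3\,m\}$$

*for all $m\ge0$ and $1\le\kappa\le\bar\kappa$. In particular,*

$$\sup_{m\ge0}c^{\rm tr}_\alpha(m,p,\kappa)<\infty\quad\Longleftrightarrow\quad(p-1)\kappa(\kappa-1)^2\le4 .$$

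Inequality (3.5) alone gives the upper bound with exponent two. The third power comes from two lemmas proved in Section S2. The first says that, just above the threshold, a positive statistic forces $v_pv_p^\top$ to be nearly a fixed linear function of the preceding eigenprojector. The second shows that the noise prevents this when $\nu_p$ is large. Write

$$P=\sum_{j<p}v_jv_j^\top,\qquad\Pi=v_pv_p^\top .$$

**Lemma 4.3 (Rigidity).** *There are constants $\beta_0\in(0,1/2)$ and $a_1,K_1>0$, depending only on $p$, with the following property. Let $m\ge1$, $\mathcal S\in\mathfrak P_k(\kappa)$, $0<\beta=\eta-1\le\beta_0$ and $e>0$. Suppose that*

$$\Delta_{\mathcal S}(X)>0,\qquad\nu_1\le\kappa(1+\beta)e,\qquad\nu_p\ge(1-\beta)e.$$

*Then $\nu_{p-1}-\nu_p\ge a_1e$, $\ \nu_p-\nu_{p+1}\ge a_1e$, and*

$$\|\Pi-(\gamma\mathcal S-\kappa\,\mathrm{Id})P\|_F\le K_1\sqrt\beta\le1 .$$

**Lemma 4.4 (Prediction of an eigenvector).** *Let $m\ge1$ and $N\sim\mathcal N(-C,\mathcal S)$, with $C\succeq0$ and $\mathcal S\in\mathfrak P_k(\kappa)$. Let $\mathcal L$ be a deterministic linear operator on $\mathbb S^k$, and let $0<\varepsilon\le1$. Suppose that $\chi:\mathbb S^k\to[0,1]$ is $\sqrt\kappa$-Lipschitz and that, wherever $\chi>0$,*

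$$\nu_{p-1}-\nu_p\ge1,\qquad\nu_p-\nu_{p+1}\ge1,\qquad\|\Pi-\mathcal LP\|_F\le\varepsilon .$$

*Then $\mathbb E\{\chi(N)\nu_p\}\le\kappa(p+4\sqrt\kappa+9\varepsilon\sqrt k)$.*

*Proof of Theorem 4.2.* Put $\beta=(\eta-1)_+$. Constants depend only on $p$, $\alpha$ and $\bar\kappa$.

If $\beta^3m$ exceeds a sufficiently large constant, the event in Proposition 4.1 has probability greater than $1/2$. Then $c^{\rm tr}_\alpha\ge a\beta^3m$. Combined with (2.4), this proves the lower bound in all cases.

For the upper bound, fix $\mathcal S$ and $C$. By (3.5), Lemma 3.3 and Markov's inequality,

$$\sqrt{q_\alpha(\mathcal S,C)}\le K+\beta e. \tag{4.4}$$

This settles the case $\beta=0$. Since $e^2\le2(m+p)$, it also settles $\beta\ge\beta_0$.

Let $0<\beta<\beta_0$, and let $K_0>\sqrt{2p}$ be a large constant. We may assume that $q_\alpha(\mathcal S,C)>p$ and $\beta e\ge K_0$, since otherwise the quantile is bounded. Then $m\ge1$, because $e\le\sqrt{2k}$. As a function of $N$, define

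$$\chi=\min\Big\{1,\ \lambda_{m+1}(B),\ \big((1+\beta)e-\nu_1/\kappa\big)_+,\ \big(\nu_p-(1-\beta)e\big)_+\Big\}.$$

By Lemma 2.1, $\chi$ is $\sqrt\kappa$-Lipschitz, and the hypotheses of Lemma 4.3 hold wherever $\chi>0$. If $K_0\ge1/a_1$, Lemma 4.4 therefore applies with $\mathcal L=\gamma\mathcal S-\kappa\,\mathrm{Id}$ and $\varepsilon=K_1\sqrt\beta$.

Since $\Delta_{\mathcal S}(X)\le p\lambda_{m+1}(B)^2$, we have $\chi=1$ whenever $\Delta_{\mathcal S}(X)>p$ and $\omega\le K_0-1$. The first event has probability greater than $\alpha$. By Lemma 3.3, the second fails with probability at most $\alpha/2$ if $K_0$ is large. Moreover, $\nu_p\ge e/2$ wherever $\chi>0$. Hence

$$\alpha e/4\le\mathbb E(\chi\nu_p)\le K(1+\sqrt{\beta k}).$$

Substitution in (4.4) gives $q_\alpha(\mathcal S,C)\le K(1+\beta^3m)$. ∎

## 5. Applications to the stratified envelope

For a given model, let $c^{\rm str}_\alpha$ be the supremum of the limiting upper-$\alpha$ critical values over all fixed null points. This is at least as large as the envelope in Concordet (2026, equation (3.16)), which uses compact subsets of the strata. In the models below, the test $\Lambda_n>c^{\rm str}_\alpha$ thus uses a critical value that controls every pointwise limit law.

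### 5.1. A Gaussian matrix-location model

Let $X_1,\dots,X_n$ be independent $\mathcal N(\Sigma,\mathcal S_*)$ elements of $\mathbb S^q$. Here $q=r+p$, and $\mathcal S_*$ is the known operator (4.2) with $m=r$.

**Theorem 5.1 (Failure of the envelope).** *Fix $p\ge2$, $\kappa>\kappa_p$ and $\alpha\in(0,1/2)$. In this model the information has condition number $\kappa$, and $c^{\rm str}_\alpha$ is bounded uniformly in $r$. Let $C_*$ be as in Proposition 4.1, and put $\Sigma_n=n^{-1/2}C_*$, a null matrix of rank $r$. Then, for all $n,r\ge1$,*

$$\Pr_{\Sigma_n}\{\Lambda_n>c^{\rm str}_\alpha\}\ge1-K/r,$$

*where $K$ depends only on $p$, $\kappa$ and $\alpha$.*

*Proof.* At every null point the reduced covariance is a compression of $\mathcal S_*$. Proposition 3.2 gives $c^{\rm str}_\alpha\le c^{\rm fix}_\alpha(p,\kappa)$. The likelihood ratio is exactly $\Lambda_n=\Delta_{\mathcal S_*}(\sqrt n\,\bar X_n)$, and $\sqrt n\,\bar X_n\sim\mathcal N(C_*,\mathcal S_*)$ under $\Sigma_n$. Proposition 4.1 proves the claim once $a\beta^3r>c^{\rm fix}_\alpha(p,\kappa)$. Enlarging $K$ covers the smaller values of $r$. ∎

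The two endpoint laws of this transition belong to the strata of ranks $0$ and $r$. Both are included in the envelope, so neither dominates the transition when $r$ is large.

Since the theorem holds for every $n$, we may also take $n=r$. The nonzero eigenvalues of $\Sigma_n$ then equal a positive constant that does not depend on $r$. Separation of the eigenvalues from zero therefore does not restore validity when the dimension is proportional to the sample size.

### 5.2. A Gaussian covariance-component model

The same failure can come from nuisance profiling. Put $\mathcal R=(\mathcal S_*-\mathrm{Id})^{1/2}$. Let the nuisance parameter $\psi\in\mathbb S^q$ have orthonormal coordinates $\psi_1,\dots,\psi_d$, and let it range over $\|\mathcal R\psi\|_{\rm op}<1/2$. Observe $n$ independent centred Gaussian vectors with covariance

$$\operatorname{diag}\{\Omega,\ \exp\psi_1,\dots,\exp\psi_d\},\qquad\Omega=I_q+\mathcal R\psi+\Sigma. \tag{5.1}$$

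This model belongs to the class in Concordet (2026, Section 5.1). It is a smooth one-to-one parametrisation of a regular exponential family, so (2.3) applies.

**Corollary 5.2.** *Fix $p$, $\kappa$ and $\alpha$ as in Theorem 5.1. In model (5.1), along $\psi=0$ and $\Sigma_n=\sqrt{2/n}\,C_*$,*

$$\liminf_{n\to\infty}\Pr\{\Lambda_n>c^{\rm str}_\alpha\}\ge1-K/r,$$

*where $K$ depends only on $p$, $\kappa$ and $\alpha$.*

*Proof.* In the coordinates $(\Omega,\psi)$, the inverse information is block diagonal, with blocks $H\mapsto2\Omega H\Omega$ and $2\,\mathrm{Id}$. Since $\Sigma=\Omega-I_q-\mathcal R\psi$,

$$\mathcal I_{\rm eff}^{-1}H=2\Omega H\Omega+2(\mathcal S_*-\mathrm{Id})H .$$

The compression of $\Omega$ to $\ker\Sigma$ has spectrum in $[1/2,3/2]$. Every reduced covariance therefore has condition number at most $4\kappa+5$, and $c^{\rm str}_\alpha\le c^{\rm fix}_\alpha(p,4\kappa+5)$. At the origin, $\mathcal I_{\rm eff}^{-1}=2\mathcal S_*$. The limit along the stated path has parameters $(2\mathcal S_*,\sqrt2\,C_*)$, so it is the law in Proposition 4.1. The portmanteau theorem completes the proof. ∎

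## 6. Discussion

Along a transition, the $p$ smallest eigenvalues of the observed matrix acquire a negative bias that can grow like $\sqrt r$. Under isotropy this makes the test conservative. Anisotropy acts twice: it makes the bias unequal across eigenvalues, and it allows a negative-definite matrix to have a nonzero semidefinite projection. The equation $\eta=1$ marks the point at which these effects first combine to give an unbounded statistic.

The growth comes from the weighting in the likelihood ratio. By (3.4), the unweighted statistic $\Delta_{\rm Id}(X)$ is stochastically bounded by $\kappa\chi^2_{p(p+1)/2}$ for every $m$ and every null drift. Also, the likelihood ratio is invariant under congruences $X\mapsto AXA^\top$ applied to the whole experiment. Our upper bounds may therefore be used after any such change of basis that lowers the condition number.

Two questions remain. Below the threshold, we have not decided whether the largest top-stratum critical value gives level exactly at most $\alpha$. Above it, our constants are not optimised, and we have not determined the smallest rank at which the envelope fails.

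# Supplement

## S1. Location of the extreme eigenvalues

This section proves Lemma 3.3. Let $W_t$ be standard Brownian motion in $\mathbb S^k$, so that $W_t$ has the law of $\sqrt t\,G_k$.

### S1.1. The largest eigenvalue

For $A\in\mathbb S^k$ and $s>0$, put

$$u(A,s)=\min_{z>\lambda_1(A)}\Big\{z+\frac s2\operatorname{tr}(zI-A)^{-1}\Big\}.$$

This is a scalar form of Lehner's formula. It is also the variational form, used by Allen-Zhu, Liao and Orecchia (2015), of the barrier of Batson, Spielman and Srivastava (2012). We claim that

$$|\mathbb E\lambda_1(A+\sqrt s\,G_k)-u(A,s)|\le\sqrt{2s}. \tag{S1}$$

At the minimiser, let $R=(zI-A)^{-1}$ and $g_j=\operatorname{tr}R^j$. The first-order condition is $sg_2=2$, and the second derivative in $z$ is $sg_3>0$. Thus $u$ is smooth, with

$$\partial_su=\frac{g_1}2,\qquad\nabla_Au=\frac s2R^2,\qquad
\mathrm d_A^2u[H,H]=s\operatorname{tr}(R^2HRH)-\frac{s\{\operatorname{tr}(R^3H)\}^2}{g_3}.$$

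The gradient is positive semidefinite with trace one, so it is bounded. Summing $\operatorname{tr}(R^2HRH)$ over an orthonormal basis of $\mathbb S^k$ gives $(g_1g_2+g_3)/2$. Since $0\le g_6\le g_3^2$ and $g_3\le g_2^{3/2}$,

$$\Big|\tfrac12\operatorname{Tr}\nabla_A^2u-\partial_su\Big|
=\frac s4\Big|g_3-\frac{2g_6}{g_3}\Big|\le\frac s4\,g_3\le\frac1{\sqrt{2s}} .$$

Apply Itô's formula to $u(A+W_t,s-t)$ on $[0,s-\varepsilon]$. The drift integrates to at most $\sqrt{2s}$ in absolute value. Since $0\le u(\cdot,\varepsilon)-\lambda_1(\cdot)\le\sqrt{2k\varepsilon}$, letting $\varepsilon\downarrow0$ proves (S1).

### S1.2. The spread of the leading eigenvalues

For $C\in\mathcal K_m^k$, we show that

$$\mathbb E\{\lambda_1(-C+G_k)-\lambda_p(-C+G_k)\}\le\mathbb E\{\lambda_1(G_p)-\lambda_p(G_p)\}\le2\sqrt{2p}. \tag{S2}$$

This is an instance of gap comparison for Dyson's Brownian motion, a principle used for example by Tsai (2016). We give a direct proof.

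For $x\in\mathbb R^p$, let

$$\varphi(x,s)=\mathbb E(\lambda_1-\lambda_p)\{\operatorname{diag}(x)+\sqrt s\,G_p\}.$$

This function is smooth for $s>0$. In $x$ it is uniformly Lipschitz, convex, symmetric, and invariant under a common shift of the coordinates. For $x_1>\dots>x_p$, it follows that $\partial_1\varphi\ge\dots\ge\partial_p\varphi$ and $\sum_i\partial_i\varphi=0$. In eigenvalue coordinates, the heat equation on $\mathbb S^p$ reads

$$\partial_s\varphi=\frac12\sum_i\partial_i^2\varphi+\frac12\sum_{i\ne j}\frac{\partial_i\varphi}{x_i-x_j}.$$

Let $A\in\mathbb S^k$ have simple spectrum. The eigenvalues $x_1(t)>\dots>x_k(t)$ of $A+W_t$ almost surely never collide. They satisfy

$$\mathrm dx_i=\mathrm db_i+\frac12\sum_{j\ne i}\frac{\mathrm dt}{x_i-x_j},$$

with independent standard Brownian motions $b_i$ (Anderson, Guionnet and Zeitouni, 2010, Theorem 4.3.2). The drift of $\varphi(x_1(t),\dots,x_p(t),1-t)$ is therefore

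$$\sum_{i\le p}f_i\,\partial_i\varphi,\qquad f_i=\frac12\sum_{j>p}\frac1{x_i-x_j}.$$

The $f_i$ are nondecreasing in $i$, while the $\partial_i\varphi$ are nonincreasing and sum to zero. By Chebyshev's sum inequality, the drift is nonpositive. The martingale part has bounded integrand. Taking expectations and letting $t\uparrow1$ gives

$$\mathbb E\{x_1(1)-x_p(1)\}\le\varphi(x_1(0),\dots,x_p(0),1).$$

Now let $A\to-C$. The $p$ largest eigenvalues of $-C$ are zero, so (S2) follows.

### S1.3. Proof of Lemma 3.3

Since $\lambda_1(-C)=0$, we have $u(-C,1)=e$ and $u(-C,\kappa)\le\kappa e$. By (2.1) and (S1),

$$\mathbb E\nu_1\le\mathbb E\lambda_1(-C+\sqrt\kappa\,G_k)\le\kappa e+\sqrt{2\kappa}.$$

Together with $\operatorname{Var}\nu_1\le\kappa$, this gives $\mathbb E(\nu_1/\kappa-e)_+\le3$.

For the other term, realise $N$ as $-C+G_k+Y'$, where $Y'\sim\mathcal N(0,\mathcal S-\mathrm{Id})$ is independent of $G_k$. Let $V$ contain the $p$ leading eigenvectors of $-C+G_k$. By the minimax principle,

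$$\nu_p\ge\lambda_p(V^\top NV)\ge\lambda_p(-C+G_k)-\lambda_1(-V^\top Y'V).$$

Given $G_k$, the matrix $V^\top Y'V$ is centred Gaussian with covariance at most $(\kappa-1)\mathrm{Id}$. By (2.1), (2.2), (S1) and (S2),

$$\mathbb E\nu_p\ge e-\sqrt2-2\sqrt{2p}-\sqrt{2(\kappa-1)p}.$$

Since $\operatorname{Var}\nu_p\le\kappa$, we obtain $\mathbb E(e-\nu_p)_+\le7\sqrt{\kappa p}$. Adding the two bounds proves the lemma. ∎

## S2. The two lemmas for the cubic law

### S2.1. Proof of Lemma 4.3

By homogeneity, take $e=1$. Since $1<\eta<3/2$, we have $\kappa_p<\kappa<4$. Thus $\theta$ and $\kappa-1$ are bounded above and below in terms of $p$, and all constants below depend only on $p$.

Using $\theta^2(p-1)\kappa^2=(1+\beta)^2$, rewrite (3.2) as

$$\|N_--B\|_F^2+\rho+\sum_{j>p}(\nu_j^+)^2+\{\nu_p^2-(1-\beta)^2\}
+\theta^2\sum_{j<p}\{\kappa^2(1+\beta)^2-\nu_j^2\}\le(1+\beta)^4-(1-\beta)^2 .$$

Every term on the left is nonnegative, and the right side is $O(\beta)$. Hence

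$$\nu_j=\kappa+O(\beta)\quad(j<p),\qquad\nu_p=1+O(\beta),\qquad\nu_{p+1}^+=O(\sqrt\beta).$$

This proves both gap bounds for small $\beta_0$. It also gives, in Frobenius norm,

$$N_+=\kappa P+\Pi+O(\sqrt\beta),\qquad\mathcal SD=N+B=N_++O(\sqrt\beta). \tag{S3}$$

Let $Q$ be an orthogonal projector of rank $p-1$ whose range contains that of $L$. Then

$$\|N_+-L\|_F^2=\|QN_+-L\|_F^2+\operatorname{tr}\{(I-Q)N_+^2\}.$$

Put $Q_{jj}=v_j^\top Qv_j$. We have $\sum_{j<p}(1-Q_{jj})=\sum_{j\ge p}Q_{jj}=\frac12\|P-Q\|_F^2$. Therefore

$$\rho=\|QN_+-L\|_F^2+\operatorname{tr}\{(P-Q)N_+^2\}
\ge\|QN_+-L\|_F^2+\tfrac12(\nu_{p-1}^2-\nu_p^2)\|P-Q\|_F^2 .$$

Since $\rho=O(\beta)$, we get $Q=P+O(\sqrt\beta)$, and then $L=\kappa P+O(\sqrt\beta)$. Equivalently, $D=\gamma P+O(\sqrt\beta)$. Substitution in (S3) gives

$$\gamma\mathcal SP=\kappa P+\Pi+O(\sqrt\beta).$$

Finally, decrease $\beta_0$ so that $K_1\sqrt{\beta_0}\le1$. ∎

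### S2.2. Proof of Lemma 4.4

Write $N=-C+Y$. For a bounded Lipschitz map $\Phi:\mathbb S^k\to\mathbb S^k$, Gaussian integration by parts gives

$$\mathbb E\langle\Phi(N),Y\rangle=\mathbb E\operatorname{Tr}(\mathcal S\,\mathrm d\Phi),\qquad
\mathbb E\langle\Phi(N),\mathcal S^{-1}Y\rangle=\mathbb E\operatorname{Tr}(\mathrm d\Phi). \tag{S4}$$

On the closure of $\{\chi>0\}$, both gaps around $\nu_p$ are at least one. The projectors $P$ and $\Pi$ are therefore smooth near that set, with bounded derivatives on it. Hence the maps $\Phi$ used below, extended by zero, are bounded and Lipschitz.

Use the orthonormal basis formed by the $v_iv_i^\top$ and the $F_{ij}=(v_iv_j^\top+v_jv_i^\top)/\sqrt2$. First-order perturbation theory gives

$$\mathrm dP[F_{ij}]=\frac{F_{ij}}{\nu_i-\nu_j}\quad(i<p\le j),\qquad
\mathrm d\Pi[F_{pj}]=\frac{F_{pj}}{\nu_p-\nu_j}\quad(j\ne p).$$

Each derivative vanishes on the remaining basis elements. Put $\sigma=\sum_{j>p}(\nu_p-\nu_j)^{-1}$.

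First take $\Phi=\chi\Pi$ in the first identity of (S4). We have $\langle\Pi,Y\rangle=\nu_p+v_p^\top Cv_p\ge\nu_p$. The terms with $j<p$ in $\operatorname{Tr}(\mathcal S\,\mathrm d\Pi)$ are negative, and the others sum to at most $\kappa\sigma$. Also $|\langle\nabla\chi,\mathcal S\Pi\rangle|\le\kappa^{3/2}$. Thus

$$\mathbb E(\chi\nu_p)\le\kappa^{3/2}+\kappa\,\mathbb E(\chi\sigma). \tag{S5}$$

To bound the last expectation, define

$$\Psi=\{(I-P)(\mathcal LP)(I-P)\}^2 .$$

Where $\chi>0$, the matrix in braces equals $\Pi+\Gamma$ with $\|\Gamma\|_F\le\varepsilon$. Hence $\Psi-\Pi=\Pi\Gamma+\Gamma\Pi+\Gamma^2$ has nuclear norm at most $3\varepsilon$.

The matrix $\Psi$ is positive semidefinite, depends on $N$ only through $P$, and satisfies $\Psi P=0$. Differentiating this identity gives $\mathrm d\Psi[F_{ij}]v_i=-\Psi\,\mathrm dP[F_{ij}]v_i$ for $i<p\le j$. Consequently

$$\operatorname{Tr}(\mathrm d\Psi)=\sum_{i<p\le j}\sqrt2\,v_j^\top\mathrm d\Psi[F_{ij}]v_i
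=-\sum_{i<p\le j}\frac{v_j^\top\Psi v_j}{\nu_i-\nu_j}\le0 .$$

The gap condition also gives $\operatorname{Tr}(\mathrm d\Pi)\ge\sigma-p$.

Now take $\Phi=\chi(\Pi-\Psi)$ in the second identity of (S4). We obtain

$$\mathbb E(\chi\sigma)-p-3\varepsilon\sqrt\kappa\le\mathbb E\operatorname{Tr}(\mathrm d\Phi)
=\mathbb E\langle\Phi,\mathcal S^{-1}Y\rangle\le3\varepsilon\,\mathbb E\|\mathcal S^{-1}Y\|_{\rm op}.$$

The covariance of $\mathcal S^{-1}Y$ is $\mathcal S^{-1}\preceq\mathrm{Id}$. By (2.1) and (2.2), the right side is at most $9\varepsilon\sqrt k$. Combining this with (S5) and $\varepsilon\le1$ proves the lemma. ∎
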